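\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Lt}{L_{\mathrm{true}}}
\newcommand{\La}{L_{\mathrm{appr}}}

\title{A Short Proof of the Gradient Error Bound\\ for Belief-based Opponent Shaping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that tries to steer what others believe must rely on an imperfect model of their reasoning. For Differentiable Belief-based Opponent Shaping (D-BOS), Sane, Sivachandran and Paleja bound the resulting gradient error by following it through the Jacobians of $k$ Bayes updates. We give a short proof that looks only at the final belief. The shaping gradient is a posterior average of an advantage times a score, and the bound follows by comparing these three factors. The argument uses no matrix products or operator norms. It also proves more: beliefs need not be bounded away from zero, and the original factor $(22|\Z|-18)/b_{\min}^2$, which depends on the number of roles and the smallest belief, becomes $10$.
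\end{abstract}

\section{Introduction}

In a hidden-role game, every action is also evidence about the player who took it. D-BOS~\citep{dbos} exploits this by simulating an observer's posterior for $k$ steps, scoring the result with a critic, and differentiating the score with respect to the policy. The simulation runs on estimated observations, so its gradient differs from the ideal one. The main theorem of Sane, Sivachandran and Paleja~\cite[Theorem~2]{dbos} bounds the difference.

Their proof, the only earlier one we know, expands the gradient into $k$ products of Jacobians. It evaluates the products by induction, estimates the size and perturbation of each factor in mixed operator norms, and assembles four error terms. The factors contain reciprocals of intermediate beliefs, so the proof needs a lower bound $b_{\min}$ on those beliefs.

We multiply out the Bayes updates \emph{before} differentiating. The final belief is one normalized vector of weights, and its derivative takes one line to compute. Intermediate beliefs never enter. Our contributions are:
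\begin{itemize}[leftmargin=*,noitemsep]
\item \textbf{A short, self-contained proof}: The theorem follows from one derivative, the inequality $e^{-x}\ge 1-x$, and the triangle inequality. Appendices~\ref{app:adv}--\ref{app:main} contain the entire argument.
\item \textbf{A stronger bound}: The constant depends neither on $b_{\min}$ nor on the number of roles. As a consequence, the bound also covers the floored update used to stabilize D-BOS in practice.
\item \textbf{Matching examples}: Two examples with two roles show that the dependence on $k$ cannot be improved.
\end{itemize}

\section{Related Work}

The statement comes from opponent shaping, and the tools come from policy gradients and Bayesian perturbation theory. The tools are standard; what we add is their use to shorten and strengthen this theorem.

\paragraph{Opponent Shaping}
LOLA~\cite{lola} differentiates through an opponent's learning step, and Bayesian Belief Manipulation~\cite{bbm} rewards actions for their immediate effect on an observer's posterior. D-BOS~\cite{dbos} differentiates through several posterior updates and is the closest work to ours. Two of our steps have counterparts there. Its authors write the final belief in terms of cumulative log-likelihoods to bound the \emph{belief} error (their Proposition~2), and they compare products by exchanging one factor at a time. We use the cumulative form for the \emph{gradient} as well.

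\paragraph{Score-Function Gradients}
Writing a gradient as an average of advantage times score goes back to REINFORCE with a baseline~\cite{williams} and the policy gradient theorem~\cite{sutton}. Its softmax form is used by Agarwal et al.~\cite{agarwal} and Mei et al.~\cite{mei}, who also prove smoothness bounds that do not depend on the number of actions. For nonlinear objectives, the gradient of the objective plays the part of the reward~\cite{zhang}. Lemma~\ref{lem:adv} is this identity with roles in place of actions. Derivatives of hidden Markov filters have a similar representation on path space~\cite{delmoral}, and we borrow that viewpoint for Corollary~\ref{cor:floor}.

\paragraph{Stability of Posteriors}
Lipschitz dependence of a posterior on its log-likelihood is well studied; see Sprungk~\cite{sprungk}. Cohen and Fausti~\cite[Theorem~5.1]{cohen} give the sharp bound on total variation in terms of the Hilbert projective metric. Lemma~\ref{lem:belief} is a simple estimate of this kind. Its statement is that of~\cite[Proposition~2]{dbos}, and we prove it directly.

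\section{Preliminaries}

\subsection{Belief Updates and the Shaping Loss}
We work in the setting of~\cite[Theorem~2]{dbos}, with one observer and one window of $k$ steps, numbered $s=0,\dots,k-1$. A \emph{belief} is a probability vector on the finite set of roles $\Z$, and $e_z$ is the belief concentrated on $z$. At step $s$ the agent takes action $a_s$. The observer evaluates it using an observation $o_s$, which the agent estimates by $\hat o_s$. The log-likelihoods
\[
\ell_s^z=\log\pi_\theta(a_s\mid o_s,z),\qquad \hat\ell_s^z=\log\pi_\theta(a_s\mid\hat o_s,z)
\]
are differentiable in $\theta$. Starting from a common belief $b_0=\hat b_0$, the true and approximate beliefs evolve by
\begin{equation}\label{eq:update}
b_{s+1}^z\propto b_s^z\,e^{\ell_s^z},\qquad \hat b_{s+1}^z\propto \hat b_s^z\,e^{\hat\ell_s^z}.
\end{equation}
Let $V$ be the differentiable critic, viewed as a function of its belief argument. The two losses are
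\[
\Lt=-V(b_k),\qquad \La=-V(\hat b_k).
\]
As in~\cite{dbos}, the actions, observations, initial belief and critic are held fixed when differentiating in $\theta$.

\subsection{Assumptions}
We keep the numbering of~\cite{dbos} and spell out the norms used in its proof. At the current $\theta$, for all steps $s$, roles $z$ and beliefs $b,b'$:
\begin{enumerate}[label=(A\arabic*),noitemsep]
\item $|\hat\ell_s^z-\ell_s^z|\le\varepsilon$;
\item $\|\nabla_\theta\hat\ell_s^z-\nabla_\theta\ell_s^z\|_2\le L_\pi\|\hat o_s-o_s\|_\infty$;
\item every coordinate of $b_0,\dots,b_k$ and $\hat b_0,\dots,\hat b_k$ is at least $b_{\min}>0$;
\item $|V(b)-V(b')|\le L_V\|b-b'\|_1$;
\item $\|\nabla V(b)-\nabla V(b')\|_\infty\le L_g\|b-b'\|_1$.
\end{enumerate}
Assumption (A3) is listed only to state the original bound. Put
\[
G_\pi=\max_{s,z}\|\nabla_\theta\hat\ell_s^z\|_2,\qquad \delta=\max_s\|\hat o_s-o_s\|_\infty .
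\]
Note that $G_\pi$ involves only the approximate scores. Taking these maxima over all times, as in~\cite{dbos}, can only enlarge our bounds.

\section{Method}

Normalizing after every step of~\eqref{eq:update} has the same effect as normalizing once at the end. The final belief $p:=b_k$ is therefore
\begin{equation}\label{eq:closed}
p=\frac{w}{W},\qquad w^z=b_0^z\exp\Big(\sum_s\ell_s^z\Big),\qquad W=\sum_z w^z .
\end{equation}

\begin{definition}[Advantage and score of a role]
For $z\in\Z$, let
\[
A^z=\langle\nabla V(p),\,e_z-p\rangle\in\mathbb{R},\qquad H^z=\sum_s\nabla_\theta\ell_s^z .
\]
\end{definition}

The advantage $A^z$ is the rate at which the critic changes when the belief moves toward role $z$. The score $H^z$ is the gradient of the total log-likelihood under $z$. Hats denote the same quantities for the approximate observer.

\begin{lemma}[Advantage form of the shaping gradient]\label{lem:adv}
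We have
\[
\nabla_\theta\Lt=-\sum_z p^zA^zH^z,\qquad \nabla_\theta\La=-\sum_z\hat p^z\hat A^z\hat H^z .
\]
\end{lemma}
The proof is in Appendix~\ref{app:adv}.

\section{Theoretical Analysis: A Dimension-Free Error Bound}

By Lemma~\ref{lem:adv}, it suffices to compare $p$, $A$ and $H$ with their approximations. The assumptions control $H$ directly and control $A$ in terms of $p$, so we begin with $p$.

\subsection{Final Belief Error}

\begin{lemma}[Final belief error]\label{lem:belief}
Under \textup{(A1)}, $\|\hat p-p\|_1\le 2k\varepsilon$.
\end{lemma}
The proof is in Appendix~\ref{app:belief}.

\subsection{Gradient Error Bound}

\begin{theorem}[Gradient error]\label{thm:main}
Under \textup{(A1)}, \textup{(A2)}, \textup{(A4)} and \textup{(A5)},
\begin{equation}\label{eq:main}
\|\nabla_\theta\La-\nabla_\theta\Lt\|_2\le(6L_V+4L_g)\,k^2\varepsilon G_\pi+2L_V\,kL_\pi\delta .
\end{equation}
In particular, if \textup{(A3)} also holds, we recover Theorem~2 of~\cite{dbos}:
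\begin{equation}\label{eq:orig}
\|\nabla_\theta\La-\nabla_\theta\Lt\|_2\le\frac{(22|\Z|-18)\,k\max(L_V,L_g)}{b_{\min}^2}\,\big(k\varepsilon G_\pi+L_\pi\delta\big).
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\subsection{Implications}

\textbf{Confident observers.} In~\cite{dbos}, the factor $b_{\min}^{-2}$ is read as a sign that errors are amplified when the observer becomes nearly certain. Equation~\eqref{eq:main} shows that, with the other constants fixed, the absolute error stays bounded however concentrated the beliefs are. The factor arose from estimating a matrix $\mathrm{diag}(b_{s+1})^{-1}$ separately from the adjacent softmax Jacobian $\mathrm{diag}(b_{s+1})(I-\mathbf{1}b_{s+1}^\top)$, which cancels it.

\textbf{Floored updates.} The implementation of D-BOS optionally mixes each posterior with the uniform distribution. This changes the recursion~\eqref{eq:update} analyzed in~\cite{dbos}. Since our bound does not depend on $|\Z|$, we can handle the change by treating whole sequences of roles as hypotheses.

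\begin{corollary}[Floored updates]\label{cor:floor}
Fix $\alpha\in[0,1]$. Suppose that, for both observers, each update~\eqref{eq:update} is followed by $b\mapsto(1-\alpha)b+\alpha\mathbf{1}/|\Z|$. Under \textup{(A1)}, \textup{(A2)}, \textup{(A4)} and \textup{(A5)}, the bound~\eqref{eq:main} still holds.
\end{corollary}
The proof is in Appendix~\ref{app:floor}.

\section{Examples}

The growth of the error with the window length is real, and both terms of~\eqref{eq:main} are needed.

\begin{proposition}[Dependence on the window]\label{prop:tight}
For every $k\ge1$ there are instances with two roles such that:
\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item $L_V=L_g=1$ and, as $\delta\to0$, the gradient error is $(1+o(1))\,k^2\varepsilon G_\pi$, while $kL_\pi\delta$ is asymptotically $k$ times smaller;
\item $\varepsilon=0$ and the gradient error equals $L_V\,kL_\pi\delta>0$.
\end{enumerate}
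\end{proposition}
The constructions are in Appendix~\ref{app:tight}.

\section{Discussion and Limitations}

We chose the shortest estimates and did not optimize the constants $6$, $4$ and $2$. Like the original theorem, ours concerns the absolute error for one observer, starting from a shared prior. It does not control the relative error, which may be large when the true gradient is small. It also does not rule out large values of $\varepsilon$ or $G_\pi$ for nearly deterministic policies, and it makes no claim about the convergence of training.

\section{Conclusion}

The D-BOS gradient is an advantage-weighted score averaged under the final posterior. In this form its error bound is a comparison of three factors, and it holds for any number of roles and for beliefs arbitrarily close to certainty.

\appendix
\section{Technical Appendices}

\subsection{Proof of Lemma~\ref{lem:adv}: Advantage form of the shaping gradient}\label{app:adv}
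\begin{proof}
From~\eqref{eq:closed}, $\partial p/\partial w^z=(e_z-p)/W$ and $\nabla_\theta w^z=w^zH^z$. The chain rule gives
\[
\nabla_\theta V(p)=\sum_z\Big\langle\nabla V(p),\frac{e_z-p}{W}\Big\rangle\,w^zH^z=\sum_z p^zA^zH^z .
\]
The same computation applies with hats.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:belief}: Final belief error}\label{app:belief}
\begin{proof}
The claim and (A1) are symmetric in the two observers, so assume $\hat W\le W$. By (A1), $\hat w^z\ge e^{-k\varepsilon}w^z$, and hence $\hat p^z\ge e^{-k\varepsilon}p^z\ge(1-k\varepsilon)p^z$. Since $p$ and $\hat p$ have the same total mass,
\[
\|\hat p-p\|_1=2\sum_z\max(p^z-\hat p^z,0)\le2\sum_z k\varepsilon\,p^z=2k\varepsilon .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Gradient error}\label{app:main}
\begin{proof}
Let $d=\|\hat p-p\|_1$. Differentiating $V$ at $p$ along the segment toward any belief $q$, we get $|\langle\nabla V(p),q-p\rangle|\le L_V\|q-p\|_1$ from (A4). Any two beliefs are within $\ell_1$ distance $2$. So $|A^z|\le2L_V$ and, using (A5) as well,
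\[
|\hat A^z-A^z|=\big|\langle\nabla V(\hat p)-\nabla V(p),\,e_z-\hat p\rangle-\langle\nabla V(p),\,\hat p-p\rangle\big|\le(2L_g+L_V)\,d .
\]
Also $\|\hat H^z\|_2\le kG_\pi$ by definition, and $\|\hat H^z-H^z\|_2\le kL_\pi\delta$ by (A2). Now write
\[
\hat p^z\hat A^z\hat H^z-p^zA^zH^z=\hat p^z(\hat A^z-A^z)\hat H^z+(\hat p^z-p^z)A^z\hat H^z+p^zA^z(\hat H^z-H^z).
\]
Summing over $z$ and applying Lemma~\ref{lem:adv},
\[
\|\nabla_\theta\La-\nabla_\theta\Lt\|_2\le(2L_g+L_V)\,d\cdot kG_\pi+d\cdot2L_V\cdot kG_\pi+2L_V\cdot kL_\pi\delta .
\]
Lemma~\ref{lem:belief} gives $d\le2k\varepsilon$, which proves~\eqref{eq:main}.

The right side of~\eqref{eq:main} is at most $10\,k\max(L_V,L_g)(k\varepsilon G_\pi+L_\pi\delta)$. If $|\Z|\ge2$, then $10\le(22|\Z|-18)/b_{\min}^2$ because $b_{\min}\le1$, and~\eqref{eq:orig} follows. If $|\Z|=1$, both losses are constant and~\eqref{eq:orig} is trivial.
\end{proof}

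\subsection{Proof of Corollary~\ref{cor:floor}: Floored updates}\label{app:floor}
\begin{proof}
Let $K(y,z)=(1-\alpha)\mathbf{1}[y=z]+\alpha/|\Z|$. The rows of $K$ sum to one, and the floored update is $b_{s+1}^z\propto\sum_y b_s^y e^{\ell_s^y}K(y,z)$. Unrolling it gives $b_k=MP$, where $P$ is the distribution on paths $\omega=(\omega_0,\dots,\omega_k)\in\Z^{k+1}$ with
\[
P^\omega\propto\Big(b_0^{\omega_0}\prod_sK(\omega_s,\omega_{s+1})\Big)\exp\Big(\sum_s\ell_s^{\omega_s}\Big),
\]
and $M$ is the linear map that takes the marginal of $\omega_k$. Likewise $\hat b_k=M\hat P$.

This is~\eqref{eq:closed} with paths as roles, a common prior independent of $\theta$, and log-likelihoods $\ell_s^{\omega_s}$ and $\hat\ell_s^{\omega_s}$. These satisfy (A1) and (A2) with the same $\varepsilon$, $L_\pi$, $\delta$ and $G_\pi$. The critic $V\circ M$ satisfies (A4) and (A5) with the same constants, because $M$ does not increase $\ell_1$ distances and $\nabla(V\circ M)(P)^\omega=\nabla V(MP)^{\omega_k}$. The proof of~\eqref{eq:main} used nothing else, so it applies unchanged.
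\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}: Dependence on the window}\label{app:tight}
\begin{proof}
Let roles and actions take the values $\pm1$, let $\theta$ and $o$ be scalars, and set $\pi_\theta(a\mid o,z)=\sigma(az f(\theta,o))$, where $\sigma(x)=1/(1+e^{-x})$. Take $b_0$ uniform, $a_s=1$, $o_s=0$ and $\hat o_s=\delta>0$, and evaluate at $\theta=0$. Write $m(b)=b^{+1}-b^{-1}$. Each step adds $f$ to the log-odds, so the final belief has $m=\tanh(kf/2)$. The score of one step is $z\,\sigma(-zf)\,\partial_\theta f$.

(a) Let $f=\theta+o$ and $V=m^2/2$. Then $L_V=L_g=1$, $L_\pi=1/4$, $G_\pi=\sigma(\delta)$ and $\varepsilon=\log\frac{1+e^\delta}{2}$. As $\delta\to0$, we get $k^2\varepsilon G_\pi\sim k^2\delta/4$, while $kL_\pi\delta=k\delta/4$. The true gradient is zero, and the approximate gradient has magnitude
\[
\tfrac k2\tanh(k\delta/2)\big(1-\tanh^2(k\delta/2)\big)\sim k^2\delta/4 .
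\]

(b) Let $f=\theta o$ and $V=m$. At $\theta=0$ we have $\varepsilon=0$, $L_V=1$ and $L_\pi=1/2$. The true gradient is zero, and the approximate gradient has magnitude $k\delta/2=L_V\,kL_\pi\delta$.
\end{proof}

\end{document}
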